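# On the tradeoff of average delay and average power across arrival rates: a mean-square law for arbitrary IID fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a link with IID fading, a bounded service batch size and a convex power function. Arrivals are IID, bounded, and zero with positive probability. Let $Q^*(\lambda,V)$ be the minimum average queue length at arrival rate $\lambda$ when average power may exceed the stability minimum $c(\lambda)$ by $V$. With finitely many fade states and integer batches, $Q^*$ is of order $1$, $\log(1/V)$ or $1/V$, depending on $\lambda$. The usual smooth approximation predicts $1/\sqrt V$.

We show that the square-root law survives in mean square. For every fading distribution, $\int Q^*(\lambda,V)^2\,d\lambda=\Theta(1/V)$ over any compact interval of stabilizable positive rates on which $c$ is not affine and whose endpoints are not corners of $c$. If the slope of $c$ increases only by jumps, as in the finite integer model, we obtain the exact constant. These results rest on a formula for the order of $Q^*$ at every rate.

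For integer batches with power inversely proportional to the fading gain, a fading distribution of exact dimension $D$ gives $Q^*=V^{-D/(1+D)+o(1)}$ at almost every rate. For every fading distribution, the rates with upper delay exponent at least $\alpha\in[1/2,1]$ have Hausdorff dimension at most $(1-\alpha)/\alpha$, and an example attains this bound.

## I. Introduction

Vineeth and Mukherji [1] compared two models of a fading link. In I-model whole packets are served. In R-model the queue is real valued, and a strictly convex power function is normally used. They found that the growth of delay in I-model depends sharply on the arrival rate. The square-root law suggested by R-model is too large at most rates and too small at the corners of $c$.

We ask whether these two errors balance when the arrival rate is varied. They do, at the level of orders, if delay is averaged in mean square. Up to constants that depend on neither the fading distribution nor the power function, the limit points of $V\int Q^{*2}d\lambda$ equal the increase in the slope of $c$ over the interval. The fading distribution decides where this total is placed. It may be spread evenly, gathered near finitely many rates, or placed on a fractal set. We also determine how large the sets of rates with a given growth law can be.

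### A. Related work

Table I lists the closest results. Each concerns one arrival rate and a prescribed local shape of $c$.

| Shape of $c$ near $\lambda$ | Minimum average queue length | Source |
|---|---|---|
| Smooth, $c''>0$ | $\Omega(V^{-1/2})$ and $O(V^{-1/2}\log(1/V))$ | [2], [3] |
| First linear piece, one fade state | bounded | [1] |
| A later linear piece | order $\log(1/V)$ | [1], [3], [4] |
| Corner between linear pieces | $O(1/V)$; $\Omega(1/V)$ for monotone policies | [3], [1] |

*Table I: Earlier results.*

Huang and Neely [5] relate the logarithmic and square-root regimes to polyhedral and smooth dual functions. Qu and Varma [6] study a related tradeoff for a birth-death queue with controlled arrivals. We know of no earlier work on the mean square over arrival rates, or on singular continuous fading.

Several of our tools have precedents.

- Ata, Harrison and Shepp [7] solve a Brownian finite-buffer problem with a general control cost. Their solution involves an integral of the same form as (3) below, and it suggested our policies.
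- Bounding the probability of a short interval by the drift is the method of Berry and Gallager [2].
- Bounding the growth of the queue distribution upward from zero follows [1].
- Section V uses standard ideas from the multifractal analysis of inverse measures [8] and of functions with jumps at the rationals [9].

### B. Overview of the paper

Section II defines the model and Section III collects four lemmas. Section IV gives the order of $Q^*$ at each rate, the mean-square law, and its exact constant. Section V treats typical and exceptional rates. Proofs are in the appendices.

### C. Notation and conventions

Asymptotic notation refers to $V\downarrow0$ unless stated otherwise. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Lebesgue measure is $|\cdot|$. A finite measure $\nu$ has *exact dimension* $D$ if
$$\lim_{\varepsilon\downarrow0}\frac{\log\nu([\theta-\varepsilon,\theta+\varepsilon])}{\log\varepsilon}=D\quad\text{for $\nu$-almost every }\theta.$$

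## II. System model

### A. Integer valued and real valued queue length evolution

The queue starts empty and evolves as
$$Q[m]=Q[m-1]-S[m]+A[m],\qquad 0\le S[m]\le\min(Q[m-1],S_{max}).\tag{1}$$
The fade states $H[m]$ are IID with an arbitrary distribution $\pi_H$ on $(0,\infty)$. A policy chooses $S[m]$ as a randomized function of $H[m]$ and the past. Arrivals and batches are integers in I-model and real numbers in R-model. Results hold for both models unless one is named.

Serving $s$ in fade state $h$ uses power $P(h,s)$. We assume the following throughout.

- **C1:** $P$ is finite and measurable. Each $P(h,\cdot)$ is continuous, non-decreasing and convex, with $P(h,0)=0$.
- **A1:** For each $\lambda\in(0,S_{max})$, the arrivals are IID, independent of the fading, with mean $\lambda$ and values in $[0,A_{max}]$.
- **A2:** $z(\lambda)=\Pr\{A[1]=0\}$ is bounded away from zero on compact subintervals of $(0,S_{max})$.

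Let $B=\max(A_{max},S_{max})$.

### B. The tradeoff problem

Let $P_N$ and $Q_N$ be the expected power and queue length averaged over the first $N$ slots. Put $\overline P=\limsup_N P_N$ and $\overline Q=\limsup_N Q_N$. Let $c(\lambda)$ be the minimum of $\mathbb EP(H,S)$ subject to $\mathbb ES=\lambda$, ignoring the queue. We study
$$Q^*(\lambda,V)=\inf\{\overline Q:\ \overline P\le c(\lambda)+V\},$$
where the infimum is over all policies. The corresponding average delay is $Q^*/\lambda$.

Integrals of $Q^*$ over $\lambda$ may be read as either upper or lower integrals. The proofs apply to both.

### C. An example

The example of [1] is an I-model with $S_{max}=2$, Binomial$(5,\lambda/5)$ arrivals, and $P(h,s)=1.28(10^{s/4}-1)/h^2$. The fade state is $0.1$ with probability $0.6$ and is $1$ otherwise. We return to it in Section IV-D.

## III. Asymptotic analysis - Preliminaries

Appendix A proves the lemmas of this section.

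### A. Properties of $c(\lambda)$

For a *price* $\theta\in\mathbb R$, let $s_\theta(h)$ be the smallest maximizer of $\theta s-P(h,s)$. Put
$$\phi(\theta)=\mathbb E\max_s\{\theta s-P(H,s)\},\qquad \mu(\theta)=\mathbb Es_\theta(H).$$
By standard convex duality [10], $\mu$ is the left derivative of $\phi$, and $c(s)=\sup_\theta\{\theta s-\phi(\theta)\}$.

Let $p(s)=c'(s+)\ge0$. The functions $p$ and $\mu$ are generalized inverses:
$$\mu(p(s))\le s\le\mu(p(s)+).$$
In particular $\mu(p(0))=0$. The measure $\nu=d\mu$ is the image under $p$ of Lebesgue measure on $(0,S_{max})$. A *corner* is a rate $a$ with $\delta_a=p(a)-p(a-)>0$.

The duality gap is
$$G_\lambda(\theta)=c(\lambda)+\phi(\theta)-\lambda\theta=\int_{p(\lambda)}^\theta(\mu(u)-\lambda)\,du=\sup_s\int_\lambda^s(\theta-p(u))\,du.\tag{2}$$
It is non-negative, convex in each variable, and $B$-Lipschitz in $\theta$. It vanishes exactly when $\theta\in[p(\lambda-),p(\lambda)]$.

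Suppressing $\lambda$, define $w_\pm(t)$ for $t>0$ by
$$\{\theta:G_\lambda(\theta)\le t\}=[p(\lambda)-w_-(t),\ p(\lambda)+w_+(t)],$$
and let $w=w_++w_-$. Our central quantity is
$$J(\lambda,V)=\int_{p(0)}^{p(\lambda)+w_+(V)}\frac{d\theta}{V+G_\lambda(\theta)}.\tag{3}$$

**Lemma III.1.** The functions $w_\pm$ are concave and non-decreasing, and $J\ge w_+(V)/(2V)\ge1/(2B)$. Also,
$$J\le\frac{w_+(V)}V+\int_0^\infty\frac{\min\{w_-(t),\,p(\lambda)-p(0)\}}{(V+t)^2}\,dt.\tag{4}$$
With $\omega(r)=p(\lambda+r)-p(\lambda-r)$ and $0<r<\min(\lambda,S_{max}-\lambda)$,
$$\min\{t/r,\ \omega(r)\}\le w(t)\le 2t/r+\omega(r).\tag{5}$$

### B. Price policies

Let $\vartheta$ be a bounded, Lipschitz, non-decreasing function on $[0,\infty)$ that equals $p(0)$ on $[0,S_{max}]$. Its *price policy* serves $s_{\vartheta(q)}(h)$ in state $(q,h)$. This policy is stationary, deterministic and monotone. It is feasible because $\mu(p(0))=0$.

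With $f(q)=\int_0^q\vartheta$ and $S=s_{\vartheta(q)}(H)$, define
$$R(q)=\mathbb E[f(q-S+A)-f(q)-\vartheta(q)(A-S)].$$

**Lemma III.2.** A price policy satisfies
$$P_N-c(\lambda)\le\frac1N\sum_{m=0}^{N-1}\mathbb E\big[R(Q[m])-G_\lambda(\vartheta(Q[m]))\big].\tag{6}$$
If
$$\vartheta'\le\frac{V+G_\lambda(\vartheta)}{2B^2}\quad\text{almost everywhere},\tag{7}$$
then $R-G_\lambda(\vartheta)\le V$ everywhere. If $\mu(\vartheta(q_*))\ge\lambda+d$ with $d>0$, then every time average of $\mathbb E(Q[m]-q_*)^+$ is at most $B^2/(2d)$.

### C. Bounds on the stationary probability for arbitrary policies

**Lemma III.3.** Fix a policy with $\overline Q<\infty$, and a sequence of horizons $N\to\infty$ along which $\limsup P_N\le c(\lambda)+V$. Choose $m$ uniformly from $\{1,\dots,N\}$. Along a subsequence, $(Q[m-1],S[m])$ converges in distribution.

Every such *limit pair* $(Q,S)$ satisfies $\lambda=\mathbb ES\le\mathbb EQ\le\overline Q$ and has the following properties, where $A$ is an independent arrival and $Q'=Q-S+A$.

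(a) For every bounded measurable $\vartheta$ with primitive $f$,
$$\mathbb E[f(Q')-f(Q)-\vartheta(Q)(A-S)]\le V+\mathbb EG_\lambda(\vartheta(Q)).\tag{8}$$

(b) For every $y\ge0$,
$$\Pr\{y\le Q<y+\lambda/4\}\le\frac{16V}{z(\lambda)\,\lambda\,w(V)}.\tag{9}$$

(c) If $p(\lambda)>p(0)$, there are $t_0,C>0$, independent of $V$ and the policy, such that for $V<t_0/2$,
$$\int_{2V}^{t_0}\frac{w_-(t)}{t^2}\,dt\le C\,\mathbb EQ.\tag{10}$$

### D. An identity over arrival rates

From now on, $I=[\lambda_0,\lambda_1]\subset(0,S_{max})$ is an interval whose endpoints are not corners, and
$$\Delta=p(\lambda_1)-p(\lambda_0).$$
For a Borel set $\mathcal R$, let $J_{\mathcal R}$ be the integral (3) restricted to $\theta\in\mathcal R$.

**Lemma III.4.** We have
$$\lim_{t\downarrow0}\frac1t\int_I\big(w_+(t)^2+w_-(t)^2\big)\,d\lambda=4\Delta,\tag{11}$$
$$\limsup_{V\downarrow0}\ V\int_IJ_{\mathcal R}(\lambda,V)^2\,d\lambda\le2\pi^2\,\big|\mathcal R\cap[p(\lambda_0),p(\lambda_1)]\big|.\tag{12}$$

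## IV. Asymptotic analysis

We begin with a heuristic. A corner of size $\delta$ produces a queue of order $\delta/V$ over a window of rates of width $V/\delta$. It therefore contributes about $\delta/V$ to $\int Q^{*2}$. A smooth piece of $c$ has $Q^{*2}$ of order $c''/V$, so it too contributes its increase in slope divided by $V$. Identity (11) says that this accounting holds for every convex $c$.

Appendix B proves the results of this section.

### A. The order at a fixed arrival rate

**Proposition IV.1.** For all $\lambda\in(0,S_{max})$ and $V>0$,
$$\frac{z(\lambda)\lambda^2}{160}\,\frac{w(V)}V\le Q^*(\lambda,V)\le5B^2J(\lambda,V).\tag{13}$$
The upper bound is met by a price policy. For each fixed $\lambda$,
$$Q^*(\lambda,V)=\Theta(J(\lambda,V)).$$

For I-model with finitely many fade states, $J$ is of order $1$, $\log(1/V)$ and $1/V$ in the three cases of [1]. Proposition IV.1 needs no regularity of $c$, and its lower bounds hold for all policies.

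### B. The mean-square law

**Proposition IV.2.** Let $z_0=\inf_Iz$. For every fading distribution and every power function satisfying C1,
$$\Big(\frac{z_0\lambda_0^2}{80}\Big)^2\Delta\ \le\ \liminf_{V\downarrow0}V\!\int_IQ^{*2}d\lambda\ \le\ \limsup_{V\downarrow0}V\!\int_IQ^{*2}d\lambda\ \le\ 50\pi^2B^4\Delta.$$

Thus the root-mean-square delay on $I$ is $\Theta(V^{-1/2})$ whenever $c$ is not affine on $I$. This holds even if no individual rate obeys the square-root law.

### C. The exact constant when the slope increases by jumps

In this subsection we also assume that the arrival variance is continuous in $\lambda$. For a corner $a$, let
$$\sigma_a^2=\operatorname{var}_a(A)+\operatorname{var}\big(s_{p(a)}(H)\big),$$
where the arrival variance is taken at rate $a$. Define
$$\Phi(x)=\int_0^1\frac{1-t}{1+tx}\,dt\quad(x\ge0),\qquad \Phi(x)=\int_0^1\frac{t}{1+t|x|}\,dt\quad(x\le0).$$

**Lemma IV.3.** At any corner $a$, uniformly for $x$ in bounded sets,
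$$V\,Q^*\Big(a+\frac{xV}{\delta_a},\,V\Big)\to\frac{\sigma_a^2\delta_a}{2}\,\Phi(x).$$

**Proposition IV.4.** Suppose that the arrival variance is continuous in $\lambda$ and that $\sum_{a\in I}\delta_a=\Delta$. Then
$$\lim_{V\downarrow0}\ V\int_IQ^*(\lambda,V)^2\,d\lambda=\frac{2\pi^2-3}{36}\sum_{a\in I}\sigma_a^4\,\delta_a.$$

Each gap in the support of $\nu$ is a jump of $p$. The condition on $\Delta$ therefore holds whenever that support has Lebesgue measure zero. This includes every I-model with finitely many fade states.

**Remark IV.5.** No other moment of order $k>1$ has a universal growth rate. For I-model with finitely many fade states and a corner in $I$, we have $\int_IQ^{*k}d\lambda=\Theta(V^{1-k})$. If instead $c$ is $C^2$ near $I$ with $c''>0$, the integral is $\Theta(V^{-k/2})$. These orders agree only at $k=2$.

### D. Numerical example

The example of Section II-C has three corners.

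| $a$ | $\delta_a$ | $\sigma_a^2$ |
|---|---|---|
| 0.4 | 0.775 | 0.608 |
| 0.8 | 97.85 | 1.632 |
| 1.4 | 77.53 | 1.248 |

Lemma IV.3 gives $VQ^*(0.8,V)\to39.9$, to three figures. For an interval containing all three corners, the limit in Proposition IV.4 is approximately $177$.

## V. Extension: Typical and exceptional arrival rates

We next describe the growth at individual rates. Appendix C contains the proofs.

**Proposition V.1.**

(i) For almost every $\lambda\in(0,S_{max})$, $Q^*$ is either $\Theta(V^{-1/2})$ or $o(V^{-1/2})$. The rates of the first kind have Lebesgue measure equal to the mass of the absolutely continuous part of $\nu$.

(ii) If $\nu$ has exact dimension $D$, then $Q^*=V^{-D/(1+D)+o(1)}$ for almost every $\lambda$.

(iii) Consider I-model with $P(h,s)=e(s)/h^2$ and $e(1)>0$. The fraction of rates with $Q^*=\Theta(V^{-1/2})$ equals the mass of the absolutely continuous part of $\pi_H$. If $\pi_H$ has exact dimension $D$, the conclusion of (ii) holds.

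For instance, give the example of Section II-C the middle-thirds Cantor distribution on $[0.1,1]$ as its fading law. The delay exponent is then $\log2/\log6$ at almost every rate.

Faster growth is confined to small sets. Define the upper delay exponent
$$\overline\alpha(\lambda)=\limsup_{V\downarrow0}\frac{\log Q^*(\lambda,V)}{\log(1/V)}.$$
The irrationality exponent $\tau(\lambda)\in[2,\infty]$ of an irrational $\lambda$ is the supremum of those $\tau$ for which $|\lambda-j/k|<k^{-\tau}$ has infinitely many rational solutions.

**Proposition V.2.** For every fading distribution and every $\alpha\in[1/2,1]$,
$$\dim_H\{\lambda:\overline\alpha(\lambda)\ge\alpha\}\le\frac{1-\alpha}\alpha.$$
For I-model with $S_{max}=1$ and $P(h,1)=h^{-2}$, a single fading distribution gives equality for all these $\alpha$. For that distribution, $\overline\alpha=1$ at rational rates, and
$$\overline\alpha(\lambda)=\frac1{1+2/\tau(\lambda)}$$
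at irrational rates.

## VI. Summary and conclusions

Table II collects the results, all under C1, A1 and A2.

| Quantity | Result |
|---|---|
| $Q^*$ at a fixed rate | $\Theta(J)$ |
| $\int_IQ^{*2}d\lambda$, when $\Delta>0$ | $\Theta(1/V)$ |
| The same, with pure jump slope and continuous arrival variance | $\sim\frac{2\pi^2-3}{36V}\sum_a\sigma_a^4\delta_a$ |
| Exponent at almost every rate, for $\nu$ of exact dimension $D$ | $D/(1+D)$ |
| Dimension of rates with upper exponent at least $\alpha\ge1/2$ | at most $(1-\alpha)/\alpha$, sharp |

*Table II: Results of this paper.*

The disagreement found in [1] between the integer and smooth models concerns how delay is distributed over arrival rates. The order of its mean square is the same in both. We have not optimized the constants in Proposition IV.2. We also leave open whether its lower and upper limits always agree.

## Appendix A: Proofs for Section III

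We drop the subscript of $G_\lambda$ when $\lambda$ is fixed.

### A. Proof of Lemma III.1

Concavity of $w_\pm$ follows from convexity of $G$. The Lipschitz bound gives $w_+(V)\ge V/B$. Since $0\le G\le V$ on $[p(\lambda),p(\lambda)+w_+(V)]$, this interval contributes between $w_+(V)/(2V)$ and $w_+(V)/V$ to $J$. On $[p(0),p(\lambda)]$, write
$$\frac1{V+G}=\int_G^\infty\frac{dt}{(V+t)^2}$$
and exchange the integrals. This gives (4).

The last expression in (2) gives $G(\theta)\ge r(\theta-p(\lambda+r))$. It also gives $G(\theta)\le r(\theta-p(\lambda))$ for $p(\lambda)\le\theta\le p(\lambda+r)$. Hence
$$\min\{t/r,\ p(\lambda+r)-p(\lambda)\}\le w_+(t)\le t/r+p(\lambda+r)-p(\lambda).$$
The same bounds hold for $w_-$ with the increment $p(\lambda)-p(\lambda-r)$. Adding them proves (5). ∎

### B. Proof of Lemma III.2

At queue length $q$, write $\theta=\vartheta(q)$. The expected power is $\theta\mu(\theta)-\phi(\theta)$. The expected increment of $f$ is $\theta(\lambda-\mu(\theta))+R(q)$. Their sum is $c(\lambda)+R(q)-G(\theta)$. Summing over slots and using $f\ge0=f(0)$ gives (6).

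Under (7), $\log(V+G(\vartheta(q)))$ is Lipschitz in $q$ with constant $1/(2B)$. Since $|A-S|\le B$, Taylor's formula gives
$$R(q)\le\frac{B^2}2\cdot\frac{e^{1/2}}{2B^2}\big(V+G(\vartheta(q))\big)\le V+G(\vartheta(q)).$$

Finally, the expected increment of $\frac12((q-q_*)^+)^2$ is at most $-d(q-q_*)^++B^2/2$. Summing proves the last claim. ∎

### C. Proof of Lemma III.3

Let $\hat S[m]$ be the conditional mean of $S[m]$ given the past before $H[m]$ is observed. Since $H[m]$ is independent of that past, the conditional expected power is at least $\theta\hat S[m]-\phi(\theta)$ for every $\theta$. It is therefore at least $c(\hat S[m])$.

The laws of $(Q[m-1],S[m],\hat S[m])$ at a uniform time are tight. Let $(Q,S,\hat S)$ be a limit. Then $S\le Q$, and lower semicontinuity gives $\mathbb EQ\le\overline Q$ and $\mathbb Ec(\hat S)\le c(\lambda)+V$.

The laws of $Q[m-1]$ and $Q[m]$ differ by at most $1/N$ in total variation. So $Q'$ has the law of $Q$, and $\mathbb ES=\lambda$.

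Testing against bounded continuous functions of $Q$ shows that $\bar s(Q):=\mathbb E[S\mid Q]$ equals $\mathbb E[\hat S\mid Q]$. By Jensen's inequality, $\mathbb Ec(\bar s(Q))\le c(\lambda)+V$.

*Part (a).* For all $s$ and $\theta$,
$$c(s)\ge c(\lambda)-G(\theta)+\theta(s-\lambda).$$
Hence $\mathbb E[\vartheta(Q)(S-\lambda)]\le V+\mathbb EG(\vartheta(Q))$. The left side equals that of (8), because $\mathbb Ef(Q')=\mathbb Ef(Q)$.

*Part (b).* Put $F(y)=\Pr\{Q<y\}$ and
$$\psi(y)=\mathbb E[(y-Q')^+;\,Q\ge y]+\mathbb E[(Q'-y)^+;\,Q<y].$$
Apply (8) with $\vartheta=\theta_1$ below $y$ and $\vartheta=\theta_2>\theta_1$ from $y$ onward. This gives
$$(\theta_2-\theta_1)\psi(y)\le V+F(y)G(\theta_1)+(1-F(y))G(\theta_2).\tag{14}$$
Taking the endpoints of $\{G\le V\}$ yields $\psi\le2V/w(V)$.

Let $d=\lambda/4$ and $E=\{y\le Q<y+d\}$. On $E\cap\{S\ge2d,\,A=0\}$ we have $Q'<y-d$. Thus
$$\psi(y)\ge z(\lambda)\,d\,\Pr(E\cap\{S\ge2d\}).\tag{15}$$
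On $E\cap\{S<2d\}$ we have $Q'-(y+d)\ge A-3d$, and $A-3d$ has mean $d$. Thus
$$\psi(y+d)\ge d\,\Pr(E\cap\{S<2d\}).$$
Adding the two probability bounds gives (9).

*Part (c).* By right continuity of $p$ at $0$, there is $\rho\in(0,\lambda)$ with
$$t_0:=\int_\rho^\lambda(p(\lambda)-p(u))\,du>0.$$
The function $c(s)-c(\lambda)-p(\lambda)(s-\lambda)$ is non-negative, and it is at least $t_0$ for $s\le\rho$. Its mean at $s=\bar s(Q)$ is at most $V$. Hence $\Pr\{\bar s(Q)<\rho\}\le V/t_0$.

Now let $d=\rho/4$ and
$$u_k=V/t_0+\Pr\{Q<kd,\ \bar s(Q)\ge\rho\}\ \ge\ F(kd).$$
When $\bar s(Q)\ge\rho$, we have $\Pr\{S\ge2d\mid Q\}\ge\rho/(2B)$. Inequality (15) holds for any $d>0$, so $u_{k+1}-u_k\le C_1\psi(kd)$ for a constant $C_1$.

Use (14) with $\theta_2=p(\lambda)$ and $\theta_1=p(\lambda)-w_-(V/u_k)$. It gives $\psi(kd)\le2V/w_-(V/u_k)$. Since $w_-(V/u)$ is non-increasing in $u$,
$$\int_{u_k}^{u_{k+1}}\frac{w_-(V/u)}V\,du\le2C_1.$$
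For $n=\lceil2\mathbb EQ/d\rceil$, Markov's inequality gives $u_n\ge1/2$. Sum over $k<n$ and substitute $t=V/u$. The integral in (10) is then at most $2C_1n$. As $\mathbb EQ\ge\lambda$, this is at most a constant times $\mathbb EQ$. ∎

### D. Proof of Lemma III.4

For fixed $\theta$, we have $\partial_\lambda G_\lambda(\theta)=p(\lambda)-\theta$ almost everywhere. Therefore
$$T_t(\theta):=\int_I\mathbb 1\{G_\lambda(\theta)\le t\}\,|\theta-p(\lambda)|\,d\lambda$$
is the total variation on $I$ of $\lambda\mapsto\min\{G_\lambda(\theta),t\}$. By convexity, $T_t\le2t$. There are two cases for small $t$.

- If $p(\lambda_0)<\theta<p(\lambda_1)$, then $G_\lambda(\theta)$ vanishes somewhere in $I$ and is positive at both endpoints. So $T_t(\theta)=2t$ for small $t$.
- If $\theta\notin[p(\lambda_0),p(\lambda_1)]$, then $G_\lambda(\theta)>0$ throughout $I$. So $T_t(\theta)=0$ for small $t$.

By (5), all the sets $\{G_\lambda\le1\}$ with $\lambda\in I$ lie in one bounded interval $[-\theta_{max},\theta_{max}]$. Fubini's theorem gives
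$$\frac12\int_I\big(w_+(t)^2+w_-(t)^2\big)\,d\lambda=\int T_t(\theta)\,d\theta.$$
Dominated convergence proves (11).

For (12), put
$$b_t(\lambda)=\big|\{\theta\in\mathcal R\cap[0,\theta_{max}]:G_\lambda(\theta)\le t\}\big|.$$
The integral of $|\theta-p(\lambda)|$ over a set of measure $b$ is at least $b^2/4$. Hence, with norms in $L^2(I)$,
$$\|b_t\|^2\le4\int_{\mathcal R\cap[0,\theta_{max}]}T_t(\theta)\,d\theta.$$
It follows that $\|b_t\|^2\le8t\theta_{max}$ for all $t$, and that
$$\limsup_{t\downarrow0}\|b_t\|^2/t\le8\,\big|\mathcal R\cap[p(\lambda_0),p(\lambda_1)]\big|.$$

For $V\le1$, we have $J_{\mathcal R}\le\int_0^\infty b_t\,(V+t)^{-2}dt$. Minkowski's inequality gives
$$\sqrt V\,\|J_{\mathcal R}\|\le\int_0^\infty\frac{\|b_{Vu}\|}{\sqrt{Vu}}\,\frac{\sqrt u}{(1+u)^2}\,du.$$
The first factor is bounded and the second integrates to $\pi/2$. The reverse Fatou lemma proves (12). ∎

## Appendix B: Proofs for Section IV

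### A. Proof of Proposition IV.1

*Upper bound.* Starting at $q=S_{max}$, let $\vartheta$ satisfy (7) with equality until it reaches $\theta_*=p(\lambda)+w_+(V)$. Keep it constant afterwards. It reaches $\theta_*$ at $q_*=S_{max}+2B^2J$. Lemma III.2 gives $\overline P\le c(\lambda)+V$.

By (2),
$$V=G(\theta_*)\le w_+(V)\,(\mu(\theta_*)-\lambda),$$
so $\mu(\theta_*)-\lambda\ge1/(2J)$. Lemma III.2 now gives $\overline Q\le B+3B^2J$. This is at most $5B^2J$, because $J\ge1/(2B)$.

*Lower bound.* Take a limit pair of any feasible policy with finite $\overline Q$. Let $d=\lambda/4$ and let $\beta$ be the right side of (9). Then $\Pr\{Q+d<y\}\le\beta y/d$ for all $y\ge0$, so $\mathbb EQ+d\ge d/(2\beta)$. Since $\mathbb EQ\ge4d$, we get $\mathbb EQ\ge2d/(5\beta)$. This is the lower bound in (13).

*Matching order.* If $p(\lambda)=p(0)$, then $J\le w(V)/V$ and we are done. Otherwise, split the integral in (4) at $2V$ and $t_0$:
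$$J\le\frac{w_+(V)+w_-(2V)}V+\int_{2V}^{t_0}\frac{w_-(t)}{t^2}\,dt+\frac{p(\lambda)}{t_0}.$$
The first term is $O(\mathbb EQ)$ because $w_-(2V)\le2w_-(V)$. The second is $O(\mathbb EQ)$ by (10), and the third because $\mathbb EQ\ge\lambda$. ∎

### B. Proof of Proposition IV.2

For the lower bound, square the first inequality in (13), use $w^2\ge w_+^2+w_-^2$, and apply (11). For the upper bound, use the second inequality in (13) and (12) with $\mathcal R=\mathbb R$. ∎

### C. Proof of Lemma IV.3

Write $\delta=\delta_a$, $\sigma=\sigma_a$, $\theta_1=p(a-)$ and $\theta_2=p(a)$. By A2, $\sigma>0$. It suffices to treat sequences with $V\to0$ and $\delta(\lambda-a)/V\to x$. Put $\ell=\sigma^2\delta/(2V)$. We must show that $Q^*/\ell\to\Phi(x)$.

*Step 1: the corner.* For $\theta\in[\theta_1,\theta_2]$,
$$G_\lambda(\theta)=c(\lambda)-c(a)-\theta(\lambda-a).$$
Hence, uniformly in $v\in[0,1]$,
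$$G_\lambda(\theta_1+\delta v)=V\big(x^+-xv+o(1)\big).\tag{16}$$

Since $\mu=a$ on $(\theta_1,\theta_2]$ and $s_\theta(h)$ is monotone in $\theta$, for almost every $h$ it equals $s^a(h):=s_{\theta_2}(h)$ throughout that interval. This batch size is a maximizer at both endpoints. Therefore
$$P(h,s)-P(h,s^a(h))\ge\frac{\theta_1+\theta_2}2\,(s-s^a(h))+\frac\delta2\,|s-s^a(h)|.\tag{17}$$
Also $\mathbb Es^a(H)=a$ and $\mathbb EP(H,s^a(H))=c(a)$.

*Step 2: test functions.* Let $M$ solve $M'(L)=xM(L)+L$ with $M(0)=0$. Thus
$$M(L)=\frac{e^{xL}-1-xL}{x^2},$$
read as $L^2/2$ when $x=0$. For $L>0$, put
$$g_L(y)=1-\frac{M((L-y)^+)}{M(L)},\qquad y\ge0.$$
This function increases strictly from $0$ to $1$ on $[0,L]$ and has a Lipschitz derivative on $[0,\infty)$. It satisfies
$$g_L'(y)+xg_L(y)-x^+=\frac{(L-y)^+}{M(L)}-x^-.\tag{18}$$

The strictly concave function $L-(1+x^-)M(L)$ is maximized where $(1+x^-)M'(L)=1$. The maximizer is $L_x=\log(1+|x|)/|x|$, with $L_0=1$. Substitution shows that the maximum is $\Phi(x)$.

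*Step 3: lower bound.* Take a limit pair along horizons whose limiting average power is at most $c(\lambda)+bV$, with $b\ge0$ bounded. Let $X=Q/\ell$.

Include $S^a=s^a(H[m])$ as a further coordinate in the weak limit. It remains independent of $Q$. Averaging (17) gives $\mathbb E|S-S^a|=O(V)$. Moreover, $\mathbb E(A-S^a)^2\to\sigma^2$.

Apply (8), with $bV$ in place of $V$, to $\vartheta(q)=\theta_1+\delta g_L(q/\ell)$. By Taylor's formula, its left side is
$$\frac\delta{2\ell}\,\mathbb E[g_L'(X)(A-S)^2]+O(\ell^{-2})=V\big(\mathbb Eg_L'(X)+o(1)\big).$$
Using (16) and (18), we obtain for every fixed $L>0$
$$L-\mathbb EX\le\mathbb E(L-X)^+\le(b+x^-)M(L)+o(1).\tag{19}$$
Taking $b=1$ and $L=L_x$ proves $\liminf Q^*/\ell\ge\Phi(x)$.

*Step 4: a policy.* Fix $L>L_x$ and define a price function in three stages.

1. From $S_{max}$, follow (7) with equality until the price reaches $\theta_1$, at $q_1$.
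2. Up to $q_2=q_1+L\ell$, use $\theta_1+\delta g_L((q-q_1)/\ell)$.
3. Follow (7) with equality until the price reaches $\theta_2+1$, at $q_3$. Keep it constant afterwards.

Outside $[\theta_1,\theta_2]$ we have $G_\lambda(\theta)\to G_a(\theta)>0$. Dominated convergence applied to $V/(V+G_\lambda)$ gives $q_1=o(\ell)$ and $q_3-q_2=o(\ell)$. Since $\mu(\theta_2+1)>a$, Lemma III.2 bounds the time averages of $\mathbb E(Q[m]-q_3)^+$ by $O(1)$.

Condition (7) holds everywhere with $CV$ in place of $V$, for some constant $C>|x|$. So $R-G_\lambda(\vartheta)\le CV$ everywhere, and the excess power is at most $CV$.

By (16), $w(CV)\ge\delta$ for small $V$. Thus (9) gives each unit interval probability $O(V)$ under any limit pair. Together with the bound above $q_3$, this shows that
$$\Pr\{Q\notin(q_1+B,\,q_2-B)\}=o(1),\qquad \mathbb E(X-L)^+=o(1).$$

For $q\in(q_1+B,q_2-B)$ the policy serves $s^a(H)$. Taylor's formula, (16) and (18) give, uniformly on this interval,
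$$R(q)-G_\lambda(\vartheta(q))=V\Big(\frac{(L-q/\ell)^+}{M(L)}-x^-+o(1)\Big).$$

*Step 5: its performance.* For each $V$, take any sequence of horizons along which there is a limit pair and $P_N$ converges. Write the limiting power as $c(\lambda)+bV$, so that $0\le b\le C$.

Pass to the limit in (6), using the portmanteau theorem for the closed complement of $(q_1+B,q_2-B)$. This gives
$$(b+x^-)M(L)\le L-\mathbb EX+o(1).$$
Let $(b_*,\xi)$ be any limit point of $(b,\mathbb EX)$ as $V\to0$. By (19) and the last inequality, the function
$$L'\mapsto(b_*+x^-)M(L')-L'+\xi$$
is non-negative on $(0,\infty)$ and vanishes at $L$. Its derivative also vanishes there, so
$$b_*+x^-=\frac1{M'(L)},\qquad \xi=L-\frac{M(L)}{M'(L)}.$$

Since $M'$ is strictly increasing and $L>L_x$, we have $b_*<1$. The horizons were arbitrary, so the policy satisfies $\overline P\le c(\lambda)+V$ for small $V$.

Finally, $\overline Q\le\sup\mathbb E\min(Q,q_3)+O(1)$, where the supremum is over limit pairs. Hence $\limsup Q^*/\ell\le L-M(L)/M'(L)$. As $L\downarrow L_x$, the right side tends to $\Phi(x)$. ∎

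### D. Proof of Proposition IV.4 and Remark IV.5

Given $\eta>0$, choose a finite set $\mathcal F$ of corners in $I$ with $\sum_{a\in\mathcal F}\delta_a\ge\Delta-\eta$. Put $x_a=\delta_a(\lambda-a)/V$ and fix $K>0$. For small $V$, the windows $\{|x_a|\le K\}$ are disjoint subsets of $I$. By Lemma IV.3, their contribution to $V\int_IQ^{*2}$ tends to
$$\frac14\sum_{a\in\mathcal F}\sigma_a^4\delta_a\int_{-K}^K\Phi(x)^2\,dx.$$

On $[p(a-),p(a)]$, the function $G_\lambda$ is non-negative and affine with slope $a-\lambda$. This interval therefore contributes at most
$$\frac{\delta_a}V\,\frac{\log(1+|x_a|)}{|x_a|}\tag{20}$$
to $J$. The integral of the square of (20) outside its window, multiplied by $V$, is at most
$$\delta_a\int_{|x|>K}\frac{\log^2(1+|x|)}{x^2}\,dx.$$

Let $\mathcal R$ be the complement of these finitely many price intervals. By (12), $\limsup V\int_IJ_{\mathcal R}^2\le2\pi^2\eta$. Since $Q^*\le5B^2J$, the contribution outside the windows vanishes when we let $V\to0$, then $K\to\infty$, then $\eta\to0$.

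It remains to integrate $\Phi^2$. Use
$$\int_0^\infty\frac{dx}{(1+sx)(1+tx)}=\frac{\log(s/t)}{s-t}$$
and substitute $t=us$ on $\{t<s\}$. Then
$$\begin{aligned}\int_{\mathbb R}\Phi^2&=\int_0^1\!\!\int_0^1\big[st+(1-s)(1-t)\big]\frac{\log(s/t)}{s-t}\,ds\,dt\\&=\int_0^1\Big(1+\frac u3\Big)\frac{-\log u}{1-u}\,du=\frac{\pi^2}6+\frac13\Big(\frac{\pi^2}6-1\Big)=\frac{2\pi^2-3}9.\end{aligned}$$
This proves the proposition.

For the remark, consider first the finite I-model. There $J$ is at most a constant plus the sum of (20) over all corners, which gives $\int_IQ^{*k}=O(V^{1-k})$ for $k>1$. One window gives the matching lower bound. In the smooth case, (5) gives $w(t)=\Theta(\sqrt t)$ uniformly on $I$, and (4) and (13) complete the proof. ∎

## Appendix C: Proofs for Section V

Concavity gives $w_-(t)\le tw(V)/V$ for $t\ge V$. Inserting this in (4) on $[V,1]$ and using (13), we find that for fixed $\lambda$
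$$Q^*=\Omega\Big(\frac{w(V)}V\Big),\qquad Q^*=O\Big(\frac{w(V)}V\log\frac1V\Big).\tag{21}$$

### A. Proof of Proposition V.1

*Part (i).* The monotone function $p$ has a finite derivative at almost every $\lambda$.

- If $p'(\lambda)>0$, then (5) with $r=\sqrt t$ gives $w(t)=\Theta(\sqrt t)$. By (4) and (13), $Q^*=\Theta(V^{-1/2})$.
- If $p'(\lambda)=0$, take $r=K\sqrt t$ with $K$ arbitrarily large. Then $w(t)=o(\sqrt t)$, and so $Q^*=o(V^{-1/2})$.

Since $p$ and $\mu$ are generalized inverses, $p$ has a finite positive derivative at $\lambda$ exactly when $\mu$ has one at $p(\lambda)$. These rates therefore have Lebesgue measure $\nu\{0<\mu'<\infty\}$. By the differentiation theorem for measures [11, Chapter 2], this is the mass of the absolutely continuous part of $\nu$.

*Part (ii).* For almost every $\lambda$,
$$\nu([p(\lambda)-\varepsilon,\,p(\lambda)+\varepsilon])=\varepsilon^{D+o(1)}.$$
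By (2), $G(p(\lambda)+\varepsilon)\le\varepsilon^{1+D+o(1)}$. Hence $w(V)\ge V^{1/(1+D)+o(1)}$.

For the reverse inequality, partition the price axis into half-open intervals $Y$ of length $2^{-n}$. Let $Y^*$ be the union of $Y$ and its two neighbours. Call $\lambda\in p^{-1}(Y)$ *bad at level $n$* if it is within $n^{-2}\nu(Y^*)$ of an endpoint of the interval $p^{-1}(Y)$.

The bad rates at level $n$ have measure at most $6S_{max}n^{-2}$. By the Borel-Cantelli lemma, almost every $\lambda$ is bad at only finitely many levels.

Fix such a $\lambda$ and any $\eta>0$. For large $n$, the number $r=2^{-n(D+\eta)}$ is at most $n^{-2}\nu(Y^*)$. Thus $\omega(r)\le2^{-n}$, and (5) gives
$$w\big(2^{-n(1+D+\eta)}\big)\le3\cdot2^{-n}.$$
Since $w$ is monotone and $\eta$ is arbitrary, $w(V)=V^{1/(1+D)+o(1)}$. Now apply (21).

*Part (iii).* Here $\nu=\sum_{s=1}^{S_{max}}\nu_s$, where $\nu_s$ is the law of $(e(s)-e(s-1))/H^2$. Each $\nu_s$ is the image of $\pi_H$ under a diffeomorphism of $(0,\infty)$. It therefore has the same absolutely continuous mass as $\pi_H$, and the same exact dimension when one exists.

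At $\nu_s$-almost every point, the ratio of the $\nu_s$-mass to the $\nu$-mass of shrinking centred intervals has a positive finite limit [11, Chapter 2]. So $\nu$ has that exact dimension too. Parts (i) and (ii) now apply. ∎

### B. Proof of Proposition V.2

Put
$$d(\lambda)=\liminf_{r\downarrow0}\frac{\log\omega(r)}{\log r}\in[0,\infty].$$
For $d>0$, take $V=r^{1+d}$ in (5). If $\omega(r)\ge r^d$, then $w(V)/V\ge1/r$. If $\omega(r)\le r^d$, then $w(V)/V\le3/r$. With (21), this proves that for every $\lambda$
$$\overline\alpha(\lambda)=\frac1{1+d(\lambda)}.\tag{22}$$

*Upper bound.* Let $d>(1-\alpha)/\alpha$ and restrict to a compact interval of rates. Each $\lambda$ with $\overline\alpha(\lambda)\ge\alpha$ is the centre of arbitrarily short intervals $[\lambda-r,\lambda+r]$ on which $p$ increases by at least $r^d$.

The $5r$-covering lemma [11, Chapter 2] selects disjoint such intervals whose fivefold enlargements cover all these rates. Their radii satisfy $\sum r_i^d\le C$, where $C$ is the increase of $p$ on a slightly larger compact interval. The radii can be made arbitrarily small, so the Hausdorff dimension is at most $d$. Letting $d\downarrow(1-\alpha)/\alpha$ and taking a countable union proves the bound.

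*Sharpness.* Define
$$p(u)=1+\sum_{j/k\le u}\frac1{k^2\log^2k},$$
where the sum is over reduced fractions in $(0,1)$. The series converges. Let $H=p(U)^{-1/2}$ with $U$ uniform on $(0,1)$. Then $c(s)=\int_0^sp$, so this $p$ is indeed the slope of $c$. Every rational rate is a corner and has $\overline\alpha=1$.

Let $\lambda$ be irrational with exponent $\tau$. For $0<\tau'<\tau$, infinitely many denominators $k$ satisfy
$$\omega(k^{-\tau'})\ge\frac1{k^2\log^2k}.$$
Hence $d(\lambda)\le2/\tau$.

If $\tau<\infty$, take $\tau'>\tau$. For small $r$, every fraction within $r$ of $\lambda$ has denominator at least $r^{-1/\tau'}$. Fractions with denominators in $[N,2N)$ are at least $1/(4N^2)$ apart. They therefore contribute at most $(N^{-2}+8r)/\log^2N$ to $\omega(r)$. Summing over $N=2^ir^{-1/\tau'}$, $i\ge0$, gives
$$\omega(r)=O(r^{2/\tau'}+r)=O(r^{2/\tau'}).$$
Thus $d(\lambda)=2/\tau$, and (22) gives the stated exponent.

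The Jarník-Besicovitch theorem [12, Chapter 10] states that, for $\tau>2$, the numbers in $(0,1)$ with infinitely many solutions of $|\lambda-j/k|\le k^{-\tau}$ form a set of Hausdorff dimension $2/\tau$. Taking $\tau=2\alpha/(1-\alpha)$ proves equality for $1/2<\alpha<1$. At $\alpha=1/2$ every rate qualifies, and at $\alpha=1$ the upper bound is already zero. ∎
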